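\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DR}{\mathbb{DR}}
\newcommand{\rs}{{\mathrm{s}}}
\newcommand{\ri}{{\mathrm{i}}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{A Short Proof of the Singular Value Formula\\ for Dual-Valued Ky Fan $p$-$k$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Ding, and Wei extended real norms to dual real matrices by means of the G\^ateaux derivative. They proved that, for a matrix with a compact dual singular value decomposition, the dual-valued Ky Fan $p$-$k$-norm is the dual-valued vector $p$-norm of the $k$ largest singular values. A proof of a few lines is given here. We replace the dual unit by a small $t>0$ and normalize the two outer factors, which yields an ordinary singular value decomposition at a cost of $O(t^2)$. The argument treats all $1\le p\le\infty$ together and needs no subdifferentials, no perturbation theory of singular values, and no discussion of multiplicities. It also covers infinitesimal singular values, so the identity holds for every dual real matrix. The general form of the continued norms and the explicit Ky Fan expressions receive short proofs as well.
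\end{abstract}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl} in 1873. They form a totally ordered set \cite{QLY}, so the size of a dual vector or matrix can itself be measured by a dual number.

Singular values are available in this setting. Gutin (2020) \cite{Gu} obtained a singular value decomposition (SVD) of square dual real matrices. Qi \textit{et al.} (2022) \cite{Qi} treated rectangular dual complex matrices and their Frobenius norm. Wei, Ding, and Wei (2024) \cite{CDSVD} developed the compact dual SVD (CDSVD) and determined when it exists. Chen and Hu (2024) \cite{CH} studied unitarily invariant norms over the dual quaternions.

In a further paper, Wei, Ding, and Wei (2024) \cite{WDW} introduced the dual continuation and showed that it turns every real norm into a dual-valued norm. Their theory culminates in the identity
\begin{equation}\label{eq:main}
\nm{\bm A}_{(k,p)}=\nm{\bm\sigma^k}_p,\qquad 1\le p\le\infty,
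\end{equation}
where $\bm A$ has a CDSVD and $\bm\sigma^k$ lists its $k$ largest dual singular values. This is the final theorem of \cite[subsection 5.3]{WDW}. It requires proof because the left side is defined by differentiating a nonsmooth real function, while $\bm\sigma^k$ comes from an algebraic factorization.

The proof in \cite{WDW} evaluates both sides separately for $p=1$, $1<p<\infty$, and $p=\infty$. It rests on Watson's results on subdifferentials and directional derivatives \cite{W92,W93}, a majorization inequality, and the block structure of the CDSVD. We know of no other proof in print. One can be assembled from the first-order expansion of repeated singular values \cite[Proposition 2.3]{Di}, by matching its coefficients with the formulas of \cite[Theorem 3.1]{CDSVD}, but the work then lies in those two results.

Our proof evaluates neither side. From the dual SVD we build a real SVD, depending on $t$, for which \eqref{eq:main} is simply the definition of the real Ky Fan norm. The triangle inequality carries the identity over to $\bm A$.

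The ingredients are classical. The normalization is the polar retraction \cite[section 4.1]{AMS}. That a Lipschitz function has the same one-sided derivative along a curve as along its tangent is standard \cite{Sh}. Reading a dual factorization as a first-order expansion is familiar from automatic differentiation, and Xu \textit{et al.} (2024) \cite{Xu} did so for the QR decomposition. Curves of orthogonal factors also appear in the sensitivity analysis of the SVD; see, e.g., \cite{Va}. Our contribution is the observation that these simple devices suffice for \eqref{eq:main}.

Section \ref{sec:pre} fixes notation, and section \ref{sec:cont} recalls the dual continuation. Section \ref{sec:norm} reproves the general form of dual-valued norms. Subsection \ref{sec:main} proves \eqref{eq:main} using only sections \ref{sec:pre} and \ref{sec:cont}, and subsection \ref{sec:expl} deduces the explicit expressions. Section \ref{sec:end} compares the proofs. The application to causal emergence in \cite{WDW} is not revisited.

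\section{Preliminaries}\label{sec:pre}

We keep the notation of \cite{WDW}. An element of $\DR^{m\times n}$ is $\bm X=\bm X_\rs+\bm X_\ri\epsilon$, with $\epsilon^2=0$, real standard part $\bm X_\rs$, and real infinitesimal part $\bm X_\ri$. For a dual number, vector, or matrix and a real $t$, put
\[
\bm X(t):=\bm X_\rs+t\bm X_\ri .
\]
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $t\downarrow0$. This substitution preserves sums and transposes, and
\begin{equation}\label{eq:prod}
\bm X(t)\bm Y(t)=(\bm{XY})(t)+t^2\bm X_\ri\bm Y_\ri .
\end{equation}

\begin{definition}[\textbf{Total Order} \cite{QLY}]
For $a,b\in\DR$, the relation $a\le b$ means that $a_\rs<b_\rs$, or that $a_\rs=b_\rs$ and $a_\ri\le b_\ri$.
\end{definition}

In terms of the substitution,
\begin{equation}\label{eq:order}
a\le b\iff a(t)\le b(t)\ \text{for all small }t>0\iff a(t)\le b(t)+o(t).
\end{equation}
The forward implications are immediate. The last condition gives $a_\rs\le b_\rs$ in the limit, and if $a_\rs=b_\rs$, division by $t$ gives $a_\ri\le b_\ri$. In particular, $a(t)=b(t)+o(t)$ forces $a=b$.

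When singular values are discussed we take $m\ge n$, which a transposition can always arrange.

\begin{definition}[\textbf{Dual SVD}]\label{def:svd}
A dual SVD of $\bm A\in\DR^{m\times n}$ is a factorization $\bm A=\bm U\bm\Sigma\bm V^\top$ with $\bm U\in\DR^{m\times r}$, $\bm V\in\DR^{n\times r}$, $r\le n$, and
\[
\bm U^\top\bm U=\bm V^\top\bm V=\bm I_r,\qquad
\bm\Sigma=\diag(\sigma_1,\dots,\sigma_r),\qquad \sigma_1\ge\dots\ge\sigma_r\ge0\ \text{ in }\DR .
\]
We set $\sigma_j=0$ for $r<j\le n$ and $\bm\sigma^k=[\sigma_1,\dots,\sigma_k]^\top$.
\end{definition}

The CDSVD of \cite{CDSVD,WDW} is the case in which $\sigma_1,\dots,\sigma_r$ have positive standard parts.

For $1\le k\le n$ and $1\le p\le\infty$, the Ky Fan $p$-$k$-norm $\nm{\bm X}_{(k,p)}$ of a real matrix is the vector $p$-norm of its $k$ largest singular values. It is a norm on $\R^{m\times n}$ \cite[section 7.4]{HJ}. We also write $\langle\bm X,\bm Y\rangle=\operatorname{tr}(\bm X^\top\bm Y)$ and $\sym(\bm X)=\frac12(\bm X+\bm X^\top)$.

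\section{Dual Continuation}\label{sec:cont}

For any real norm, $t\mapsto\nm{\bm X(t)}$ is convex on $\R$ and hence has a finite right derivative at $0$.

\begin{definition}[\textbf{Dual Continuation} \cite{WDW}]\label{def:cont}
The dual continuation of a norm on $\R^{m\times n}$ assigns to $\bm X\in\DR^{m\times n}$ the dual number
\[
\nm{\bm X}:=\nm{\bm X_\rs}+\Big(\lim_{t\downarrow0}\frac{\nm{\bm X(t)}-\nm{\bm X_\rs}}{t}\Big)\epsilon .
\]
\end{definition}

The dual-valued absolute value, vector $p$-norm, and Ky Fan $p$-$k$-norm are all defined in this way. Below, $\nm{\bm X}(t)$ is the dual number $\nm{\bm X}$ with $\epsilon$ replaced by $t$.

\begin{lemma}\label{lem:curve}
Let $\bm X\in\DR^{m\times n}$. If real matrices $\bm F_t$ satisfy $\bm F_t=\bm X(t)+o(t)$, then $\nm{\bm F_t}=\nm{\bm X}(t)+o(t)$ for every norm.
\end{lemma}

\begin{proof}
The triangle inequality gives $\nm{\bm F_t}=\nm{\bm X(t)}+o(t)$, and Definition \ref{def:cont} says that $\nm{\bm X(t)}=\nm{\bm X}(t)+o(t)$.
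\end{proof}

\section{Dual-Valued Vector and Matrix Norms}\label{sec:norm}

We first recover \cite[Theorems 4.2 and 5.2]{WDW}, vectors being the case $n=1$. Recall that a real norm satisfies $\nm{\bm Y}=\max_{\bm G\in\mathcal B}\langle\bm G,\bm Y\rangle$, where the compact set $\mathcal B$ is the polar of its unit ball, and that the subdifferential $\partial\nm{\bm Y}$ is the set of maximizers.

\begin{theorem}\label{thm:norm}
The dual continuation of a norm on $\R^{m\times n}$ is a dual-valued norm. That is, for $\bm X,\bm Y\in\DR^{m\times n}$ and $c\in\DR$,
\begin{enumerate}
\item[\rm(i)] $\nm{\bm X}\ge0$, with equality exactly when $\bm X=\bm O$;
\item[\rm(ii)] $\nm{c\bm X}=|c|\,\nm{\bm X}$;
\item[\rm(iii)] $\nm{\bm X+\bm Y}\le\nm{\bm X}+\nm{\bm Y}$.
\end{enumerate}
The infinitesimal part of $\nm{\bm X}$ is $\max_{\bm G\in\partial\nm{\bm X_\rs}}\langle\bm G,\bm X_\ri\rangle$, which equals $\nm{\bm X_\ri}$ when $\bm X_\rs=\bm O$.
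\end{theorem}

\begin{proof}
If $\bm X_\rs\ne\bm O$, then $\nm{\bm X}$ has positive standard part. Otherwise $\nm{\bm X}=\nm{\bm X_\ri}\epsilon$ by definition. This proves (i). For (ii) and (iii), start from the real relations
\[
\nm{c(t)\bm X(t)}=|c(t)|\,\nm{\bm X(t)},\qquad
\nm{\bm X(t)+\bm Y(t)}\le\nm{\bm X(t)}+\nm{\bm Y(t)} .
\]
By Lemma \ref{lem:curve} and \eqref{eq:prod}, they become
\[
\nm{c\bm X}(t)=\big(|c|\,\nm{\bm X}\big)(t)+o(t),\qquad
\nm{\bm X+\bm Y}(t)\le\big(\nm{\bm X}+\nm{\bm Y}\big)(t)+o(t),
\]
and \eqref{eq:order} applies.

The last assertion is the classical max formula, whose usual proof we include. For $t>0$, $\bm G\in\partial\nm{\bm X_\rs}$, and $\bm G_t\in\partial\nm{\bm X(t)}$,
\[
\langle\bm G,\bm X_\ri\rangle\le\frac{\nm{\bm X(t)}-\nm{\bm X_\rs}}{t}\le\langle\bm G_t,\bm X_\ri\rangle .
\]
Along some sequence $t\downarrow0$, the $\bm G_t$ converge in $\mathcal B$. Their limit lies in $\partial\nm{\bm X_\rs}$ by continuity, and the formula follows.
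\end{proof}

\section{Unitarily Invariant Dual-Valued Matrix Norms}

\subsection{Dual-Valued Ky Fan $p$-$k$-Norm}\label{sec:main}

We now come to the main theorem.

\begin{theorem}\label{thm:main}
Let $\bm A=\bm U\bm\Sigma\bm V^\top\in\DR^{m\times n}$ $(m\ge n)$ be a dual SVD, for instance a CDSVD. Then $\nm{\bm A}_{(k,p)}=\nm{\bm\sigma^k}_p$ for all $1\le k\le n$ and $1\le p\le\infty$.
\end{theorem}

The proof uses the fact that dual orthonormal columns are real orthonormal columns up to second order.

\begin{lemma}\label{lem:lift}
If $\bm W\in\DR^{m\times r}$ and $\bm W^\top\bm W=\bm I_r$, then there are real matrices $\widehat{\bm W}_t=\bm W(t)+O(t^2)$ with orthonormal columns.
\end{lemma}

\begin{proof}
By \eqref{eq:prod}, $\bm W(t)^\top\bm W(t)=\bm I_r+t^2\bm W_\ri^\top\bm W_\ri$, which is positive definite. Hence
\[
\widehat{\bm W}_t:=\bm W(t)\big(\bm I_r+t^2\bm W_\ri^\top\bm W_\ri\big)^{-1/2}
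\]
has orthonormal columns. Diagonalizing $\bm W_\ri^\top\bm W_\ri$ shows that the last factor is $\bm I_r+O(t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lift} and \eqref{eq:prod},
\[
\bm F_t:=\widehat{\bm U}_t\,\bm\Sigma(t)\,\widehat{\bm V}_t^\top=\bm A(t)+O(t^2).
\]
For small $t>0$, \eqref{eq:order} gives $\sigma_1(t)\ge\dots\ge\sigma_r(t)\ge0$. The product above is therefore a real SVD, and the $k$ largest singular values of $\bm F_t$ form the vector $\bm\sigma^k(t)$. Thus
\begin{equation}\label{eq:real}
\nm{\bm F_t}_{(k,p)}=\nm{\bm\sigma^k(t)}_p .
\end{equation}
Applying Lemma \ref{lem:curve} to each side gives $\nm{\bm A}_{(k,p)}(t)=\nm{\bm\sigma^k}_p(t)+o(t)$, so the two dual numbers are equal.
\end{proof}

\begin{remark}
Let $\nm{\cdot}$ be any unitarily invariant real norm, with symmetric gauge function $\phi$. Replacing \eqref{eq:real} by $\nm{\bm F_t}=\phi(\bm\sigma^n(t))$ shows that the dual continuations satisfy $\nm{\bm A}=\phi(\bm\sigma^n)$. Likewise, for square dual orthogonal $\bm W$ and $\bm Z$, Lemma \ref{lem:curve} turns $\nm{\widehat{\bm W}_t\bm X(t)\widehat{\bm Z}_t}=\nm{\bm X(t)}$ into $\nm{\bm{WXZ}}=\nm{\bm X}$. This is the unitary invariance theorem of \cite[subsection 5.2]{WDW}.
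\end{remark}

\subsection{Explicit Expressions}\label{sec:expl}

The proof of the main theorem is complete. In \cite{WDW}, it is deduced from three explicit expressions for $\nm{\bm A}_{(k,p)}$. We now obtain those expressions as a consequence.

Given $\bm A\in\DR^{m\times n}$ $(m\ge n)$, fix a full real SVD $\bm A_\rs=\bm{PDQ}^\top$ with singular values $d_1\ge\dots\ge d_n$ and rank $\rho$. Put $\bm B=(b_{j\ell})=\bm P^\top\bm A_\ri\bm Q$. Partition $\{1,\dots,\rho\}$ into the classes $J$ of indices with equal $d_j$, and define real numbers $e_1,\dots,e_n$ by the following two rules, each list being in nonincreasing order:
\begin{enumerate}
\item[(a)] $(e_j)_{j\in J}$ are the eigenvalues of $\sym(\bm B(J,J))$;
\item[(b)] $(e_j)_{j>\rho}$ are the singular values of $\bm B(\rho+1:m,\ \rho+1:n)$.
\end{enumerate}

\begin{proposition}\label{pro:expl}
Let $\bm A_\rs\ne\bm O$, $1\le k\le n$, and $1\le p<\infty$. Let $h$ be the number of $j$ with $d_j>d_k$, let $\bm P_1,\bm Q_1$ consist of the first $h$ columns of $\bm P,\bm Q$, and let $\bm D_1=\diag(d_1,\dots,d_h)$. Then, with $0^0=1$,
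\[
\nm{\bm A}_{(k,p)}=\nm{\bm A_\rs}_{(k,p)}+
\frac{\langle\bm P_1\bm D_1^{p-1}\bm Q_1^\top,\bm A_\ri\rangle+d_k^{p-1}(e_{h+1}+\dots+e_k)}{\nm{\bm A_\rs}_{(k,p)}^{p-1}}\,\epsilon .
\]
Moreover, $\nm{\bm A}_{(k,\infty)}=d_1+e_1\epsilon$.
\end{proposition}

For this we need to identify the dual singular values. The existence statement in the next lemma is known \cite{Gu}, \cite[Theorem 5.2]{Qi}. We prove it for completeness, using the elimination of \cite[Lemma 3.2]{CDSVD} together with a real SVD of the null block as in \cite{Qi}.

\begin{lemma}\label{lem:svd}
Every $\bm A\in\DR^{m\times n}$ $(m\ge n)$ has a dual SVD with $r=n$ and $\sigma_j=d_j+e_j\epsilon$.
\end{lemma}

\begin{proof}
We may multiply $\bm P(:,J)$ and $\bm Q(:,J)$ on the right by a common orthogonal matrix, and $\bm P(:,\rho+1:m)$ and $\bm Q(:,\rho+1:n)$ by two independent ones. This changes neither $\bm{PDQ}^\top$ nor the $e_j$. So we may assume that the matrices in (a) and (b) are diagonal, with $b_{jj}=e_j$.

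Let $\bm E$ be the $m$-by-$n$ diagonal matrix with entries $e_j$. We seek skew-symmetric $\bm K\in\R^{m\times m}$ and $\bm L\in\R^{n\times n}$ with $\bm B=\bm E+\bm{KD}-\bm{DL}$. The diagonal entries agree automatically, and the other equations amount to
\begin{align*}
b_{j\ell}\pm b_{\ell j}&=(d_\ell\mp d_j)(K_{j\ell}\pm L_{j\ell}) &&(j<\ell\le n),\\
b_{j\ell}&=d_\ell K_{j\ell} &&(\ell\le n<j).
\end{align*}
These are separate scalar equations in the independent unknowns $K_{j\ell}\pm L_{j\ell}$ and $K_{j\ell}$. By our normalization, the left side vanishes whenever the coefficient on the right does, so each is solvable. Set $K_{j\ell}=0$ for $j,\ell>n$. Then
\[
\bm A=\big[\bm P(\bm I_m+\bm K\epsilon)\big]\,(\bm D+\bm E\epsilon)\,\big[\bm Q(\bm I_n+\bm L\epsilon)\big]^\top .
\]
The bracketed factors are dual orthogonal, and the numbers $d_j+e_j\epsilon$ are nonincreasing and nonnegative. It remains to delete the last $m-n$ columns of the first factor and the last $m-n$ rows of the second, which are zero.
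\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:expl}]
By Theorem \ref{thm:main} and Lemma \ref{lem:svd}, the infinitesimal part of $\nm{\bm A}_{(k,p)}$ is the right derivative of $\big(\sum_{j\le k}(d_j+te_j)^p\big)^{1/p}$ at $0$, namely
\[
\nm{\bm A_\rs}_{(k,p)}^{1-p}\sum_{j\le k}d_j^{p-1}e_j .
\]
The set $\{1,\dots,h\}$ is a union of classes $J$, and taking traces in (a) gives $\sum_{j\in J}e_j=\sum_{j\in J}b_{jj}$. Hence the terms with $j\le h$ add up to $\sum_{j\le h}d_j^{p-1}b_{jj}=\langle\bm P_1\bm D_1^{p-1}\bm Q_1^\top,\bm A_\ri\rangle$. The other terms have $d_j=d_k$. Finally, $\nm{\cdot}_{(k,\infty)}$ and $\nm{\cdot}_{(1,1)}$ are the same real norm, so the last assertion is the case $k=p=1$.
\end{proof}

Lemma \ref{lem:svd} also shows that Theorem \ref{thm:main} applies to every dual real matrix. For example, $\diag(1,\epsilon)$ has no CDSVD \cite[Theorem 3.1]{CDSVD}, and the theorem gives its nuclear norm as $1+\epsilon$.

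\section{Conclusions}\label{sec:end}

Up to an error $O(t^2)$, a dual SVD of $\bm A$ is a real SVD of $\bm A_\rs+t\bm A_\ri$, and the dual continuation of a norm does not detect such an error. This proves \eqref{eq:main} for all dual real matrices. Repeated singular values need no separate treatment, because the total order of dual numbers is the order of their real substitutes for small $t>0$. Table \ref{tab} lists what each proof uses.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs of \eqref{eq:main}}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Proof in \cite{WDW}} & \textbf{Subsection \ref{sec:main}}\\
\hline
Real norms & subdifferentials, majorization & triangle inequality\\
\hline
Dual SVD & block formulas of \cite{CDSVD} & its definition\\
\hline
Exponent $p$ & three cases & one case\\
\hline
Repeated singular values & partition by multiplicity & no special treatment\\
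\hline
\end{tabular}
\end{table}

\end{document}
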